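# A complete class theorem for the modified MADs in the Stahel–Donoho estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modification of the MAD that gives the Stahel–Donoho estimator its highest finite sample breakdown point depends on the dimension. We ask whether a better scale statistic could serve all dimensions. For samples of size $n$ in general position in dimensions $p\le q$, we show that the two uniform breakdown points of any equivariant scale statistic, if positive, add up to at most $(n+1-q)/n$. At such samples, therefore, every scale statistic is matched or beaten in all dimensions at once by a single modified MAD. The same is true for the Stahel–Donoho estimators themselves, when they are based on the median, a lower semicontinuous scale and the usual positive weight functions. For continuous scales, $p\ge2$ and estimators that resist at least one outlier, arbitrary affine invariant weights that decrease with outlyingness raise the bound by only $1/n$. We also show that continuity does not allow the uniform breakdown point to be calculated one direction at a time.

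*AMS subject classifications.* Primary 62F35; secondary 62H12.

*Key words and phrases.* Breakdown point, complete class, modified MAD, projection outlyingness, Stahel–Donoho estimator.

---

The estimator of Stahel (1981) and Donoho (1982) turns a univariate location and scale pair into a multivariate estimator, and the same pair can be used in every dimension. The pairs known to give the highest breakdown point, however, are tuned to the dimension [Tyler (1994), Gather and Hilker (1997)]. The tuning allows for the ties that occur in projected data. On the real line no such tuning is needed, since the scale statistic $\mathrm{MAD}^*$ of Davies and Gather (2005) is optimal whatever the number of ties. One may therefore hope for a scale statistic that is optimal in all dimensions. We show why this hope fails and determine what can be had instead.

Fix the sample size $n$. A *scale statistic* is a symmetric function $\sigma:\mathbb R^n\to[0,\infty)$ with $\sigma(\alpha Z+\gamma)=|\alpha|\sigma(Z)$. Location statistics $\mu$ satisfy $\mu(\alpha Z+\gamma)=\alpha\mu(Z)+\gamma$. We write $c(Z)$ for the largest number of equal entries of $Z$. A sample $X=(x_1,\dots,x_n)$ in $\mathbb R^p$ is in *general position* if $n\ge p+1$ and no hyperplane contains more than $p$ of its points. An *$m$-corruption* of $X$ is a sample that differs from $X$ in at most $m$ places.

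Let $u(X)$ be the least $m\ge0$ for which one of
$$|\mu(a'Y)|,\qquad \sigma(a'Y),\qquad 1/\sigma(a'Y)$$
is unbounded as $a$ ranges over the unit vectors and $Y$ over the $m$-corruptions of $X$. Then $u(X)/n$ is Tyler's uniform breakdown point, taken to be zero if these quantities are already unbounded at $X$. For a univariate sample it is the ordinary replacement breakdown point.

In the Stahel–Donoho estimator we always take $\mu$ to be the median. The outlyingness of a point $y$ relative to a sample $Y$ is
$$r(y;Y)=\sup_{|a|=1}\frac{|a'y-\operatorname{med}(a'Y)|}{\sigma(a'Y)},$$
where $0/0=0$ and $x/0=\infty$ for $x>0$. Put $r_i=r(y_i;Y)$. Nonnegative weights $w_i$ with sum one give
$$T=\sum w_iy_i,\qquad V=\sum w_i(y_i-T)(y_i-T)'.$$
The weights are *standard* if $w_i$ is proportional to $w(r_i)$, where $w$ is positive and nonincreasing on $[0,\infty)$, $r^2w(r)$ is bounded and $w(\infty)=0$. Let $b(X)$ be the least $m\ge0$ such that, over the $m$-corruptions of $X$, the estimator is somewhere undefined or one of $|T|$, $\lambda_{\max}(V)$, $1/\lambda_{\min}(V)$ is unbounded.

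For $X$ in general position in $\mathbb R^p$,
$$u(X)\le\beta_p,\qquad b(X)\le\beta_p,\qquad\text{where }\beta_p=\lfloor(n-p+1)/2\rfloor. \tag{1}$$
The second bound holds for all affine equivariant estimators of location and scatter [Davies (1987)]. The first follows from Tyler's (1994) univariate bound $u(Z)\le\lfloor(n-c(Z)+1)/2\rfloor$, applied to a projection with $p$ ties.

For $k=0,\dots,n-1$, the modified MAD of Gather and Hilker (1997), written $\operatorname{mad}_k$, averages the absolute deviations from the median that have ranks $\lceil(n+k)/2\rceil$ and $\lfloor(n+k)/2\rfloor+1$. For $[\operatorname{med},\operatorname{mad}_k]$, standard weights and $X$ in general position in $\mathbb R^p$,
$$b(X)\ge u(X)\ge\min\{E,\;n+1-p-E\},\qquad E=\lfloor(n-k+1)/2\rfloor. \tag{2}$$
This is known from Tyler (1994) and Gather and Hilker (1997); see also Zuo, Cui and He (2004) and Zuo and Cui (2005). A short direct proof is included in the Appendix.

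Our result for $u$ needs no further assumption on $\sigma$. For $b$ we use the following condition.

$(R_q)$ *If $Z_\nu\to Z$ and $\sigma(Z_\nu)\to0$, then $\sigma(Z)=0$ or $c(Z)>\max\{q,n/2\}$.*

Every lower semicontinuous scale statistic satisfies $(R_q)$ for all $q$. Examples are the $\operatorname{mad}_k$ and the statistics $S_n$ and $Q_n$ of Rousseeuw and Croux (1993). For $q\le n/2$ the condition also holds for every scale statistic bounded below by a positive multiple of the ordinary MAD. This includes the discontinuous $\mathrm{MAD}^*$.

**THEOREM 1.** *Let $X$ and $\tilde X$ be samples of size $n$ in general position in $\mathbb R^p$ and $\mathbb R^q$, where $1\le p\le q$, and let the same univariate statistics be used for both.*

(i) *For every pair $[\mu,\sigma]$ with $u(\tilde X)\ge1$,*
$$u(X)+u(\tilde X)\le n+1-q.$$

(ii) *Let $\sigma$ satisfy $(R_q)$, and use standard weights, with possibly different weight functions in the two dimensions. If $b(\tilde X)\ge1$, then*
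$$b(X)+b(\tilde X)\le n+1-q.$$

Adding two of the bounds (1) gives only $n+1-(p+q)/2$. Theorem 1 replaces the mean of the dimensions by their maximum. For $p<q$ it is sharp at every pair of samples: by (2), equality holds for the modified MAD with $E=\lceil(n+1-q)/2\rceil$.

The idea of the proof, which is given in the Appendix, is as follows. Any $q$ points of $\tilde X$ can be mapped affinely onto any $q$ points of $X$, and the coordinate normal to their hyperplane can still be stretched at will. So a corruption of $X$ by distant outliers has the same relevant projections as a corruption of $\tilde X$ that is crowded near a hyperplane, and $q$ points of the crowd cost nothing. Stretching away from a hyperplane is the device behind Davies' (1987) bound. Here it is used to link unrelated samples of different dimensions.

**COROLLARY.** *For every pair $[\mu,\sigma]$ there is one $k$ such that $[\operatorname{med},\operatorname{mad}_k]$ has at least as high a uniform breakdown point at every sample of size $n$ in general position, in every dimension.*

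*If $\sigma$ is lower semicontinuous, the same statement holds for the breakdown points of the Stahel–Donoho estimators with standard weights. If $\sigma$ only satisfies $(R_q)$, it holds for these estimators in the dimensions up to $q$.*

To see this, let $E$ be the largest value of $u$ over all the samples in question. We may assume $E\ge1$, and $E\le n/2$ by (1). If $X$ lies in $\mathbb R^p$ and $u(X)\ge1$, compare $X$ with a sample at which $E$ is attained. Theorem 1 gives $u(X)\le n+1-p-E$, whichever of the two samples has the larger dimension. Since also $u(X)\le E$, the choice $k=n-2E$ in (2) proves the claim. The argument for $b$ is identical.

In the setting of Theorem 1, one scale statistic can attain the bounds (1) in two dimensions $p<q$ if and only if $\beta_p+\beta_q\le n+1-q$. This means that
$$q=p+1,\qquad\text{or}\qquad q=p+2\ \text{ and }\ n-p\text{ is even}.$$
Otherwise optimality fails even if it is demanded at only one sample in each dimension.

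For example, let $n=100$ and $q=20$, so that $\beta_q=40$. At univariate samples without ties, $\mathrm{MAD}^*$ has $u=b=50$. In $\mathbb R^{20}$ it therefore has $u\le31$ and $b\le31$, and the ordinary MAD already attains 31. Its adaptation to ties gains nothing here.

It remains conceivable that the tuning could be moved from the scale statistic to the weights. Call the weights *monotone* if they are affine invariant functions of the whole sample and
$$r_i\le r_j\quad\Longrightarrow\quad w_i\ge w_j$$
wherever they are defined. This covers standard weights and rejection rules with fixed or affine invariant data dependent cutoffs. It also covers the mean and covariance matrix of a given number of least outlying points [cf. Debruyne and Hubert (2009) and Zhang, Song and Dai (2023)], provided all points tied at the cutoff are kept. All this freedom is worth one observation.

**THEOREM 2.** *Let $X$ and $\tilde X$ be as in Theorem 1, with $2\le p<q$. Let $\sigma$ be continuous, and use any monotone weights in each dimension. If $b(\tilde X)\ge2$, then*
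$$b(X)+b(\tilde X)\le n+2-q.$$
*If $q\ge p+3$ and $n\ge q+3$, then for any such $X$ and $\tilde X$ there are a continuous $\sigma$ and monotone weights that give equality.*

We do not know whether $(R_q)$ can be dropped from Theorem 1(ii), or continuity from Theorem 2.

Finally we turn to a step in the earlier derivation of (2). Clearly $u(X)\le\min_{|a|=1}u(a'X)$. In their account of Tyler's paper, Gather and Hilker (1997) state that equality holds when $\mu(a'Y)$ and $\sigma(a'Y)$ are continuous in $a$ for every sample $Y$. This criterion is false. Their conclusion for the modified MAD is not affected, as the direct proof of (2) shows.

**PROPOSITION.** *For $p\ge2$ and $n\ge p+3$ there is a continuous scale statistic $\sigma$ such that, for $[\operatorname{med},\sigma]$ and every $X$ in general position in $\mathbb R^p$,*
$$\min_{|a|=1}u(a'X)=\beta_p,\qquad\text{but}\qquad u(X)\le\max\{1,\beta_p-p+1\}<\beta_p.$$

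## APPENDIX

**PROOF OF (2).** Put $g=n+1-E=\lfloor(n+k)/2\rfloor+1$, and let $s_g$ be the $g$th smallest absolute deviation from the median. Then $s_g/2\le\operatorname{mad}_k\le s_g$. Consider a unit projection of an $m$-corruption of $X$.

If $m<E$, at least $g>n/2$ points are unchanged. The median lies in their range, so $s_g$ is at most the diameter of $X$. If $m<g-p=n+1-p-E$, any $g$ points include $p+1$ unchanged ones. Then $2s_g$ is at least the smallest width of a simplex with $p+1$ vertices from $X$, which is positive. This proves the second inequality.

The first inequality holds for $[\operatorname{med},\sigma]$ with any $\sigma$. If $m<u(X)$, there is a constant $C$ with
$$|y|/C-C\le r(y;Y)\le C(1+|y|)$$
for all $y$ and all $m$-corruptions $Y$. Hence $w(r_i)|y_i|^2$ is bounded, and the weights of the unchanged points are bounded away from zero. By (1) there are at least $p+1$ of these points, so the estimator does not break down. □

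The theorems rest on two lemmas. Call $\sigma$ *$m$-stable at $\tilde X$* if, for every $K$, it is bounded away from zero on the set of all $m$-corruptions $Z$ of the projections $a'\tilde X$, $|a|=1$, that satisfy $\max|z_i|\le K$. The first lemma shows that stability in dimension $q$ forces explosion at a linear rate in every lower dimension.

Let $X$ and $\tilde X$ be in general position in $\mathbb R^p$ and $\mathbb R^q$, with $p<q$. Let $m\ge0$ and $h=q+m\le n-1$. Choose

- an affine function $d$ on $\mathbb R^q$ whose zero set is the hyperplane through $\tilde x_1,\dots,\tilde x_q$;
- an affine map $A:\mathbb R^q\to\mathbb R^p$ with $A\tilde x_i=x_i$ for $i\le q$;
- a unit vector $e\in\mathbb R^p$.

Then $d_j=d(\tilde x_j)\ne0$ for $j>q$. For $t\ge1$ define the $(n-h)$-corruption of $X$
$$W_t=(x_1,\dots,x_h,\;A\tilde x_{h+1}+td_{h+1}e,\;\dots,\;A\tilde x_n+td_ne).$$
If $m\ge1$, let $W_t(y)$ be $W_t$ with $x_h$ replaced by $y+\sqrt t\,e$.

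**LEMMA 1.** *If $\sigma$ is $m$-stable at $\tilde X$, there is a $\kappa>0$ such that*
$$\sigma(a'W_t)\ge\kappa\,(|a|+t|a'e|)\qquad\text{for all }a\in\mathbb R^p,\ t\ge1. \tag{3}$$
*If $m\ge1$, the same holds for $W_t(y)$, uniformly for $y$ in a bounded set.*

**PROOF.** Put $\lambda=ta'e$. By homogeneity we may assume $|a|+|\lambda|=1$. The entries of $a'W_t$ are then uniformly bounded. So are those of $a'W_t(y)$, since $\sqrt t\,|a'e|\le1$. Outside the $m$ places $q+1,\dots,h$, the $i$th entry is $\ell(\tilde x_i)$, where
$$\ell(x)=a'Ax+\lambda d(x).$$

The function $\ell$ is nonconstant for every $(a,\lambda)\ne0$. Indeed, if it is constant then $a'x_1=\dots=a'x_q$. Since $q\ge p+1$, this forces $a=0$, and then $\lambda=0$.

By compactness of the set $|a|+|\lambda|=1$, we can therefore write $\ell(x)=\alpha v'x+\gamma$ with $|v|=1$, with $\alpha$ bounded away from $0$ and $\infty$, and with $\gamma$ bounded. Thus $(a'W_t-\gamma)/\alpha$ is a uniformly bounded $m$-corruption of $v'\tilde X$, and likewise for $W_t(y)$. Stability and equivariance give (3). □

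The second lemma is a partial converse of the inequality $b\ge u$. It says that monotone weights cannot compensate for an implosion of the scale under bounded contamination.

**LEMMA 2.** *Let $\tilde X$ be in general position in $\mathbb R^q$, $q\ge2$, and let $\sigma$ satisfy $(R_q)$. Suppose that the weights are standard and $m\ge0$, or monotone and $m\ge1$. If $b(\tilde X)>m$, then $\sigma$ is $m$-stable at $\tilde X$.*

**PROOF.** Suppose not. After passing to subsequences, there are unit vectors $a_\nu\to a_0$, a set $I$ of $m$ indices and samples $Z_\nu\to Z$ such that
$$z_{\nu i}=a_\nu'\tilde x_i\quad(i\notin I),\qquad \sigma(Z_\nu)\to0.$$
Put $\theta=\operatorname{med}(Z)$, $H=\{x:a_0'x=\theta\}$ and $J=\{j:z_j\ne\theta\}$.

If $m=0$, then $c(Z)\le q$, so $\sigma(Z)=0$ by $(R_q)$. Every point of $\tilde X$ outside $H$ has infinite outlyingness and standard weight zero. Then $V$ is singular or undefined, a contradiction.

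Let $m\ge1$. We single out an index $i_0\in I$. If $\sigma(Z)=0$, any index will do. If $\sigma(Z)>0$, then $c(Z)>\max\{q,n/2\}$, so the most frequent value of $Z$ is $\theta$. At most $q$ points of $\tilde X$ lie in $H$, so we can choose $i_0\in I$ with $z_{i_0}=\theta$.

Let $K$ bound $|T|$, $\lambda_{\max}(V)$ and $1/\lambda_{\min}(V)$ over all $m$-corruptions of $\tilde X$. Choose $L>K$ so large that
$$\frac{K}{(L-K)^2}\sum_{j\in J}(z_j-\theta)^2<\frac1K. \tag{4}$$

*Step 1.* There is a sample $Y$, equal to $\tilde X$ outside $I$, such that
$$a_0'Y=Z,\qquad |y_{i_0}|>L,\qquad c(a'Y)\le q\ \text{ for all unit }a\ne\pm a_0. \tag{5}$$
Start with the unchanged points and add the $y_i$, $i\in I$, one at a time. Choose $y_i$ in the hyperplane $a_0'y=z_i$. Avoid the affine hull of any $q-1$ earlier points, and avoid every hyperplane not parallel to $H$ that is spanned by $q$ earlier points. Only finitely many proper affine subspaces of a hyperplane of dimension $q-1\ge1$ are excluded, so $y_i$ can be chosen with arbitrarily large norm. By induction, any $q$ points are affinely independent, and no hyperplane that is not parallel to $H$ contains $q+1$ points. This gives (5).

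*Step 2.* There is no sequence of $m$-corruptions $Y_\nu\to Y$ of $\tilde X$ such that, for all large $\nu$,
$$r_{i_0}(Y_\nu)\le r_j(Y_\nu)\qquad\text{for all }j\in J. \tag{6}$$
For such a sequence, $w_{i_0}|y_{\nu i_0}-T|^2\le\lambda_{\max}(V)$ and monotonicity would give $w_j\le w_{i_0}\le K/(L-K)^2$ for $j\in J$ and large $\nu$. Hence
$$\frac1K\le a_0'Va_0\le\sum_i w_i(a_0'y_{\nu i}-\theta)^2\le\frac{K}{(L-K)^2}\sum_{j\in J}(z_j-\theta)^2+o(1),$$
contrary to (4).

*Step 3.* If $\sigma(Z)=0$, then $r_j(Y)=\infty$ for $j\in J$, and (6) holds with $Y_\nu=Y$. So this case is impossible. Applied to constant sequences $Z_\nu$, the same argument shows that $\sigma$ is positive on every unit projection of every $m$-corruption of $\tilde X$.

*Step 4.* Let $\sigma(Z)>0$, so that $z_{i_0}=\theta$. Put
$$y_{\nu i}=y_i+(z_{\nu i}-a_\nu'y_i)a_\nu .$$
The samples $Y_\nu$ are $m$-corruptions of $\tilde X$, they converge to $Y$, and $a_\nu'Y_\nu=Z_\nu$. The directions $a_\nu$ show that $r_j(Y_\nu)\to\infty$ for $j\in J$.

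By continuity of the median, there is an open neighbourhood $U$ of $\{a_0,-a_0\}$ in the unit sphere such that, for $a\in U$, $j\in J$ and large $\nu$,
$$|a'y_{\nu i_0}-\operatorname{med}(a'Y_\nu)|\le|a'y_{\nu j}-\operatorname{med}(a'Y_\nu)|.$$
For $a\notin U$ we have $\sigma(a'Y)>0$ by Step 3 and $c(a'Y)\le q$ by (5). Condition $(R_q)$ and compactness then show that $\sigma(a'Y_\nu)$ is bounded away from zero for $a\notin U$ and large $\nu$.

Consequently $r_{i_0}(Y_\nu)\le\max\{C,r_j(Y_\nu)\}$ for a constant $C$, all $j\in J$ and large $\nu$. This implies (6) and contradicts Step 2. □

**PROOF OF THEOREM 1.** For $p=q$ both statements follow from (1). Let $p<q$.

(i) Put $m=u(\tilde X)-1$ and $h=q+m$. Then $h\le n-1$ by (1), and $\sigma$ is $m$-stable at $\tilde X$. By Lemma 1, $\sigma(e'W_t)\to\infty$. Therefore
$$u(X)\le n-h=n+1-q-u(\tilde X).$$

(ii) Put $m=b(\tilde X)-1$ and $h=q+m\le n-1$. By Lemma 2, $\sigma$ is $m$-stable at $\tilde X$, so (3) holds. The range of $a'W_t$ is at most a constant multiple of $|a|+t|a'e|$. Hence all points of $W_t$ have bounded outlyingness, and their standard weights are bounded away from zero. The distance between the first and last points tends to infinity, so $\lambda_{\max}(V)\to\infty$. Thus $b(X)\le n-h$. □

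**PROOF OF THEOREM 2.** Put $m=b(\tilde X)-1\ge1$ and $h=q+m\le n-1$. By Lemma 2, $\sigma$ is $m$-stable at $\tilde X$. Suppose, contrary to the assertion, that $b(X)>n-h+1$. Then $h>n/2$ by (1), and the estimator does not break down over the samples $W_t(y)$. We choose $y$ so that the additional outlier $y+\sqrt t\,e$ looks as central as possible.

Let $P$ be the orthogonal projection onto $e^\perp$, let $D_t=P+t^{-1}ee'$, and let $S$ be the convex hull of $Px_1,\dots,Px_{h-1}$. For $y\in S$, as $t\to\infty$,
$$D_tW_t(y)\to W(y)=(Px_1,\dots,Px_{h-1},\;y,\;PA\tilde x_{h+1}+d_{h+1}e,\dots,PA\tilde x_n+d_ne).$$
Lemma 1, with $D_ta$ in place of $a$, gives $\sigma(a'D_tW_t(y))\ge\kappa|a|$. By continuity, $\sigma(a'W(y))\ge\kappa|a|$. Therefore $r(v;Y)$ is finite and jointly continuous in $(v,Y)$ for $Y$ near $W(y)$. It is also convex in $v$.

Let $N(y)$ be the set of minimizers of $r(\,\cdot\,;W(y))$ over $S$. These sets are nonempty, compact and convex, and the map $y\mapsto N(y)$ has a closed graph. By Kakutani's (1941) fixed point theorem there is a $y_0\in S$ with $y_0\in N(y_0)$. Write $N=N(y_0)$ and $\varphi=r(\,\cdot\,;W(y_0))$.

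We claim that $N$ has no interior point relative to $e^\perp$. Near such a point $v_0$, the function $\varphi$ would be constant on $e^\perp$. The constant is positive, because $p\ge2$ provides a unit vector $a\in e^\perp$, and $a'v$ is not locally constant on $e^\perp$. Let $a$ now be a direction at which the supremum $\varphi(v_0)$ is attained. Since $h>n/2$, we have $\operatorname{med}(e'W(y_0))=0=e'v_0$, so $a\ne\pm e$. Moving $v_0$ in one of the directions $\pm Pa$ then increases $\varphi$, a contradiction. As $N$ is convex, it follows that
$$N\subset\{v:f'v=\gamma\}$$
for some unit vector $f\in e^\perp$ and some number $\gamma$.

Consider the weights of $W_t(y_0)$ as $t\to\infty$. The points with indices $h,\dots,n$ tend to infinity while $T$ and $V$ stay bounded, so their weights tend to zero. If $i<h$ and $Px_i\notin N$, affine invariance of outlyingness gives
$$\lim r_i=\varphi(Px_i)>\varphi(y_0)=\lim r_h .$$
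Hence $w_i\le w_h$ for large $t$, and $w_i\to0$. Every remaining point satisfies $f'x_i=\gamma$. Since $f'W_t(y_0)$ does not depend on $t$, we obtain $f'Vf\to0$. This contradiction proves the inequality.

For the equality statement put $E=\lceil(n+1-q)/2\rceil$ and $k=n-2E-2$. From $q\ge p+3$ we get $2E\le n-p-1$, so $k\ge0$. For $\eta>0$ let
$$\sigma=\operatorname{mad}_k+\eta\operatorname{mad}_{k+2}.$$
This lies between two positive multiples of $\operatorname{mad}_{k+2}$. With standard weights in dimension $q$, the proof of (2) therefore gives $b(\tilde X)\ge n+1-q-E\ge2$.

At $X$, (2) gives $u(X)\ge E+1$ for $\operatorname{mad}_k$. So in every $E$-corruption $Y$ of $X$ the unchanged points have outlyingness at most a constant $C$ that does not depend on $\eta$. Let $\Delta$ be the diameter of $X$. For a replaced point $y\ne0$ put $a=y/|y|$ and $\rho=|a'y-\operatorname{med}(a'Y)|$. Counting $n-E$ unchanged points, first without and then with $y$, gives
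$$\operatorname{mad}_k(a'Y)\le\Delta,\qquad\operatorname{mad}_{k+2}(a'Y)\le\max\{\Delta,\rho\}.$$
Thus $r(y;Y)\ge\rho/(\Delta+\eta\max\{\Delta,\rho\})$, and this lower bound tends to $1/\eta$ uniformly as $|y|\to\infty$.

Choose $\eta<1/C$. In dimension $p$, give equal weights to the points with $r_i\le C$ and weight zero to the others. The retained points are uniformly bounded and include at least $n-E\ge p+1$ points of $X$. Hence $b(X)\ge E+1$, and $b(X)+b(\tilde X)\ge n+2-q$. □

**PROOF OF THE PROPOSITION.** Put $j=\beta_p-1\ge1$ and $\psi(v)=\max\{0,1-2|v-1|\}$. For a univariate sample let $s=\operatorname{mad}_p$, let $R$ be the range, and let $\delta_1,\dots,\delta_{n-1}$ be the spacings between consecutive order statistics. If $s>0$, let $\Psi$ be the $j$th largest of the numbers $\psi(\delta_lR/s^2)$ and define
$$\sigma=s+\Psi\sqrt{sR}.$$
If $s=0$, put $\sigma=0$. This is a scale statistic, and it is continuous because $0\le\Psi\le1$. By (2), on the unit projections of the $j$-corruptions of $X$ the median is bounded and $s$ is bounded away from $0$ and $\infty$.

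First fix $a$ and consider the $j$-corruptions of $a'X$. Since $\sigma\ge s$, breakdown is possible only if $R\to\infty$ with $\Psi>0$. Call a spacing *short* if its $\psi$-value is positive. Short spacings are positive and of order $1/R$. Group the points into clusters joined by short or zero spacings.

For large $R$, no cluster contains two different unchanged values, and at least one cluster consists of replaced points only. Each cluster then has at most as many short spacings as replaced points, and a cluster of replaced points has at least one fewer. So there are at most $j-1$ short spacings, and $\Psi=0$. Thus $u(a'X)\ge\beta_p$ for every $a$. Tyler's univariate bound gives equality for a projection with $p$ ties.

Now let the direction vary. Let $d$ be an affine function with unit gradient that vanishes at $x_1,\dots,x_p$, and let $f$ be an affine function with $f(x_i)=i$ for $i\le p$. Put $L=\max\{p,\beta_p\}<n$. For small $\epsilon>0$ and $\tau\ge0$ define
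$$z_i=\epsilon i\quad(i\le L),\qquad z_i=d(x_i)+\epsilon f(x_i)\quad(L<i<n),\qquad z_n=\tau .$$
Up to a translation and a factor that tends to one as $\epsilon\to0$, this is an $(L-p+1)$-corruption of a unit projection of $X$. Since $L-p+1\le j$, the statistic $s$ stays between positive constants.

By the intermediate value theorem we can choose $\tau$ so that $\epsilon R/s^2=1$. Then $R$ and $\tau$ tend to infinity as $\epsilon\to0$. The entries $z_i$ with $i>L$ stay away from zero, so the first $L$ entries give $L-1\ge j$ spacings equal to $\epsilon$. Hence $\Psi=1$ and $\sigma\to\infty$. Therefore $u(X)\le L-p+1=\max\{1,\beta_p-p+1\}$. □

## REFERENCES

DAVIES, P. L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. *Ann. Statist.* **15** 1269–1292.

DAVIES, P. L. and GATHER, U. (2005). Breakdown and groups (with discussion). *Ann. Statist.* **33** 977–1035.

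DEBRUYNE, M. and HUBERT, M. (2009). The influence function of the Stahel–Donoho covariance estimator of smallest outlyingness. *Statist. Probab. Lett.* **79** 275–282.

DONOHO, D. L. (1982). Breakdown properties of multivariate location estimators. Ph.D. qualifying paper, Dept. Statistics, Harvard Univ.

GATHER, U. and HILKER, T. (1997). A note on Tyler's modification of the MAD for the Stahel–Donoho estimator. *Ann. Statist.* **25** 2024–2026.

KAKUTANI, S. (1941). A generalization of Brouwer's fixed point theorem. *Duke Math. J.* **8** 457–459.

ROUSSEEUW, P. J. and CROUX, C. (1993). Alternatives to the median absolute deviation. *J. Amer. Statist. Assoc.* **88** 1273–1283.

STAHEL, W. A. (1981). Breakdown of covariance estimators. Research Report 31, Fachgruppe für Statistik, ETH Zürich.

TYLER, D. E. (1994). Finite sample breakdown points of projection based multivariate location and scatter statistics. *Ann. Statist.* **22** 1024–1044.

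ZHANG, M., SONG, Y. and DAI, W. (2023). Fast robust location and scatter estimation: a depth-based method. arXiv:2305.07813.

ZUO, Y. and CUI, H. (2005). Depth weighted scatter estimators. *Ann. Statist.* **33** 381–413.

ZUO, Y., CUI, H. and HE, X. (2004). On the Stahel–Donoho estimator and depth-weighted means of multivariate data. *Ann. Statist.* **32** 167–188.
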